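# A short proof of the manifold limit for the training of shallow graph convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the discrete-to-continuum theorem of Tengler, Brune and Iglesias on the training of shallow graph convolutional neural networks. It yields uniform convergence of the neural responses, $\Gamma$-convergence of the regularized empirical risks, and convergence of minimizers and trained networks. The argument rests on one lemma, in which three orthogonal series converge term by term and have uniformly small tails. From spectral approximation theory it needs only the convergence of each fixed mode, without a rate. All upper restrictions on the frequency cutoff therefore disappear, and the cutoff may be omitted. We also make explicit a compatibility between graph and manifold eigenbases that the original proof uses tacitly. It always holds along subsequences, and it is necessary and sufficient for the original statement.

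*2020 Mathematics Subject Classification:* 68T07, 49J45, 46N10, 58J50.

## 1 Introduction

When a point cloud is sampled from a manifold, its proximity graph is only one of many discretizations of the same object. One would like a network trained on that graph to approach a network trained on the manifold as the sample grows. Tengler, Brune and Iglesias [11] formulated this for shallow graph convolutional neural networks (GCNNs) parametrized by measures, in terms of $\Gamma$-convergence of empirical risk minimization (ERM) functionals.

Their proof has three stages. They first control the spectral error uniformly over a growing window of frequencies, using Weyl's law with remainder and conditions on spectral gaps. They then estimate compositions of spatial and spectral projections in a series of lemmas. Finally, a covering argument upgrades pointwise convergence to uniform convergence. We replace these stages by a single limit argument.

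**Roadmap of the approach.** We regard graph signals as step functions on the manifold. A discrete neuron $\langle a_n,\sigma(b_n*_nv_n+c_n)\rangle$ then converges as soon as $a_n$, $c_n$ and $b_n*_nv_n$ converge in $L^2$. Expand these three functions in graph eigenvectors and cut at an index $N$ that does not depend on $n$. The first $N$ terms converge. The tails of $a_n$ and $c_n$ are small by the Sobolev constraint, and the tail of $b_n*_nv_n$ is dominated by that of the signal $v_n$. High graph frequencies need not approximate anything. We use only that the eigenvectors are orthonormal and the eigenvalues are ordered.

**Main results.** Theorem 3.1 gives the conclusions of the main theorem of [11], together with its $\Gamma$-convergence theorem, for every Sobolev exponent $\alpha>0$ and every cutoff $K(n)\to\infty$, including $K(n)=n$.

The original statement needs one correction. Spectral convolution depends on the eigenbasis, and the statement is false if the manifold basis is chosen without regard to the graph bases. We prove it for exactly those choices for which it is true (Proposition 3.3), and record what holds for arbitrary choices (Corollary 3.2).

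**Organization of the paper.** Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 recalls the one external result that we use. Section 5 contains the key lemma, and Section 6 deduces the theorem.

**Related works.** The model, the parameter maps and the recovery sequence are those of [11], which contains the only earlier proof known to us. None of its lemmas is used. Like [11], we take spectral convergence from García Trillos, Gerlach, Hein and Slepčev [5], who build on [3]. Parametrization by measures follows [1], and the passage from $\Gamma$-convergence to minimizers is standard [2].

Comparison of signals through transport maps is due to García Trillos and Slepčev [6], and the subsequential form of eigenvector convergence appears in [7]. Our first tail bound expresses the compactness of sequences with bounded fractional graph energy, proved for Euclidean domains in [4]. See [8] for the general theory of spectral convergence on varying Hilbert spaces. Our second tail bound is the usual Radon–Riesz argument, and testing uniform convergence along convergent sequences is the classical method of continuous convergence.

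Transferability of filters that are functions of the Laplacian is studied in [9]. That filters with freely chosen spectral coefficients can depend on the eigenbasis is noted, for example, in [10, App. H].

## 2 Setup and notation

### 2.1 Proximity graphs and graph signals

Let $\mathcal M\subset\mathbb R^d$ be a smooth compact connected submanifold without boundary, of dimension $m\ge2$, with normalized volume measure $\mu$. Fix sample points $x_1,x_2,\ldots\in\mathcal M$ and put $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. Let $\varepsilon_n$ be the $\infty$-transport distance between $\mu$ and $\mu_n$, and let $T_n$ be an optimal map from $\mu$ to $\mu_n$. The neighborhood sizes satisfy
$$h_n\to0,\qquad \varepsilon_n/h_n\to0 .$$
The kernel $\eta\geq 0$ is nonincreasing, supported in $[0,1]$ and Lipschitz there, with $\eta(1/2)>0$ and $\int_{\mathbb R^m}\eta(|z|)\,dz=1$. This is the setting of [5], on which [11] is based. With $\sigma_\eta=\int_{\mathbb R^m}z_1^2\,\eta(|z|)\,dz$, the Laplacians are
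$$\Delta_nv(x_i)=\frac{2}{\sigma_\eta nh_n^{m+2}}\sum_{j\le n}\eta\Big(\frac{|x_i-x_j|}{h_n}\Big)\big(v(x_i)-v(x_j)\big),\qquad \Delta=-\frac{\operatorname{div}\nabla}{\operatorname{Vol}(\mathcal M)} .$$
Their eigenvalues, listed in nondecreasing order with multiplicity, are $\lambda_k^n$ and $\lambda_k$. The eigenspaces $E(\lambda_k)$ of $\Delta$ are finite-dimensional, and $\lambda_k\to\infty$.

Write $H=L^2(\mathcal M,\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We identify $v\in L^2(\mu_n)$ with $v\circ T_n$, so that graph signals form a subspace $H_n\subset H$. This identification preserves inner products and commutes with pointwise operations. Consistency across resolutions in the $TL^2$ sense becomes convergence in $H$.

Signals are discretized by linear maps $R_n:H\to H_n$ with $\sup_n\|R_n\|<\infty$ and $R_nu\to u$ for all $u\in H$. Averaging over the cells $T_n^{-1}(x_i)$ is one example. By the triangle inequality,
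$$u_n\to u\quad\Longrightarrow\quad R_nu_n\to u.\tag{2.1}$$

### 2.2 Shallow convolutional networks

Fix an ordered orthonormal eigenbasis $e^n=(e^n_k)_{k\le n}$ of each $\Delta_n$. Let $\mathcal B$ be the set of orthonormal bases $\phi=(\phi_k)_{k\geq1}$ of $H$ with $\phi_k\in E(\lambda_k)$. Convergence of such families means convergence in $H$ for each fixed $k$.

The activation $\sigma:\mathbb R\to\mathbb R$ is nonconstant and $L_\sigma$-Lipschitz. For an orthonormal family $e$ and a parameter $\theta=(a,b,c)$, define the convolution and the neural response by
$$b*_eu=\sum_k\langle b,e_k\rangle\langle u,e_k\rangle e_k,\qquad \psi_e(u,\theta)=\langle a,\sigma(b*_eu+c)\rangle .$$
Note that $\|b*_eu\|\le\|b\|\,\|u\|$. For $e=e^n$ we write $*_n$ and $\psi_n$.

**Parameter spaces.** Fix $\alpha>0$. Put $w_k=(1+\sqrt{\lambda_k})^\alpha$ and $w_k^n=(1+\sqrt{\lambda^n_k})^\alpha$, and let
$$\|v\|_\alpha^2=\sum_kw_k^2\langle v,\phi_k\rangle^2,\qquad \|v\|_{\alpha,n}^2=\sum_{k\le n}(w^n_k)^2\langle v,e^n_k\rangle^2 .$$
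The first norm is that of $H^\alpha$ and does not depend on $\phi\in\mathcal B$. Choose any integers $1\le K(n)\le n$ with $K(n)\to\infty$, put $V_n=\operatorname{span}\{e_k^n:k\le K(n)\}$, and define
$$\Theta=\{(a,b,c)\in H^3:\|a\|_\alpha,\|b\|,\|c\|_\alpha\le1\},\qquad \Theta_n=\{(a,b,c)\in V_n^3:\|a\|_{\alpha,n},\|b\|,\|c\|_{\alpha,n}\le1\}.$$
We give $\Theta$ the weak topology of $H^\alpha\times H\times H^\alpha$, which makes it compact and metrizable.

**Networks.** Let $\mathfrak M(X)=C(X)^*$ denote the finite signed Radon measures on a compact metrizable space $X$. For $\tilde\nu\in\mathfrak M(\Theta_n)$, $\nu\in\mathfrak M(\Theta)$ and $\phi\in\mathcal B$, put
$$f^n_{\tilde\nu}(v)=\int_{\Theta_n}\psi_n(v,\theta)\,d\tilde\nu(\theta),\qquad f^\phi_\nu(u)=\int_\Theta\psi_\phi(u,\theta)\,d\nu(\theta).$$
Continuity of the second integrand is part of Lemma 5.2. The network $f_\nu^\phi$ is Lipschitz on $H$ with constant $L_\sigma\|\nu\|_{TV}$, and likewise for $f^n_{\tilde\nu}$.

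### 2.3 Comparison of parameters across resolutions

Fix *companion bases*, that is, any $\phi^n\in\mathcal B$ such that
$$\|e_k^n-\phi_k^n\|\to0\quad\text{for each fixed }k.\tag{2.2}$$
They exist by Lemma 4.2. Following [11], set
$$S_{n,\alpha}v=\sum_{k\le K(n)}\frac{w_k}{w_k^n}\langle v,\phi^n_k\rangle e_k^n,\qquad S^*_{n,\alpha}v=\sum_{k\le K(n)}\frac{w^n_k}{w_k}\langle v,e^n_k\rangle\phi_k^n,$$
with all weights equal to $1$ when the exponent is $0$. The parameter maps act componentwise:
$$Q_n=(S_{n,\alpha},S_{n,0},S_{n,\alpha}),\qquad Q_n^*=(S^*_{n,\alpha},S^*_{n,0},S^*_{n,\alpha}).$$

**Remark 2.1.** The choices in [11] are a special case. There $K(n)$ ends the multiplicity block of an index $\widetilde K=\widetilde K(n)$ with
$$h_n\ll\min\{\Gamma\widetilde K^{-1/2-1/m},\widetilde K^{-1}\}\ll1,\qquad \varepsilon_n/h_n\ll\Gamma\widetilde K^{-1/2},$$
where $\Gamma\le\lambda_2$ is the least spectral gap up to that index. This forces $K(n)\to\infty$. The functions $\phi^n_k$, $k\le K(n)$, are chosen there within distance $C\Gamma^{-1}\big(\varepsilon_n/h_n+(1+\lambda_{\widetilde K}^{1/2})h_n\big)$ of $e_k^n$. This tends to zero by the Weyl bound $\lambda_k^{1/2}\le Ck^{1/m}$, so any completion to an eigenbasis satisfies (2.2).

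**Definition 2.2.** A *sequence of resolutions* is a subsequence of $1,2,3,\ldots$, possibly the full sequence. It is *matched* with $\phi\in\mathcal B$ if $*_\chi=*_\phi$ for every $\chi\in\mathcal B$ that is the limit of $e^n$ along a further subsequence.

In particular, a sequence along which $e^n\to\phi$ is matched with $\phi$. Subsequences of matched sequences are matched.

## 3 Main results and discussion

Fix training data $(u_j,y_j)_{j=1}^l$ in $H\times\mathbb R$, a continuous loss $\ell:\mathbb R^2\to[0,\infty)$, and $\zeta\ge0$. The ERM functionals are
$$\tilde J_n(\tilde\nu)=\frac1l\sum_{j=1}^l\ell\big(f^n_{\tilde\nu}(R_nu_j),y_j\big)+\zeta\|\tilde\nu\|_{TV},\qquad J^\phi(\nu)=\frac1l\sum_{j=1}^l\ell\big(f^\phi_\nu(u_j),y_j\big)+\zeta\|\nu\|_{TV}.$$
The lifted functional on $\mathfrak M(\Theta)$ is $J_n(\nu)=\tilde J_n((Q_n)_\#\nu)$ if $(Q_n^*Q_n)_\#\nu=\nu$, and $J_n(\nu)=+\infty$ otherwise.

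**Theorem 3.1 (Manifold limit).** *Every sequence of resolutions has a subsequence matched with some $\phi\in\mathcal B$. Along any sequence matched with $\phi$, the following hold.*

1. ***Neural responses.*** *For every compact $\mathcal K\subset H$,*
$$\sup_{u\in\mathcal K,\ \theta\in\Theta}\big|\psi_n(R_nu,Q_n\theta)-\psi_\phi(u,\theta)\big|\to0 .$$
2. ***Networks.*** *If $\tilde\rho_n\in\mathfrak M(\Theta_n)$ and $(Q_n^*)_\#\tilde\rho_n\overset{*}{\rightharpoonup}\rho$, then $f^n_{\tilde\rho_n}\circ R_n-f^\phi_\rho\to0$ uniformly on every compact $\mathcal K\subset H$. In particular, this sequence is relatively compact in $C(\mathcal K)$.*
3. ***ERM functionals.*** *The functionals $J_n$ $\Gamma$-converge to $J^\phi$ with respect to weak-$*$ convergence of sequences in $\mathfrak M(\Theta)$.*
4. ***Trained networks.*** *Let $\tilde\rho_n$ minimize $\tilde J_n$, with $\sup_n\|\tilde\rho_n\|_{TV}<\infty$. This bound is automatic if $\zeta>0$. Then a subsequence of $(Q_n^*)_\#\tilde\rho_n$ converges weak-$*$ to a minimizer $\rho$ of $J^\phi$. Along it, $f^n_{\tilde\rho_n}(R_nu)\to f_\rho^\phi(u)$ for all $u\in H$, uniformly on compact sets.*

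Parts 1, 2 and 4 contain the three assertions of the summary theorem in [11, Sec. 3]. Part 3 is the $\Gamma$-convergence theorem of [11, Sec. 6].

**Corollary 3.2 (Arbitrary eigenbases).** *Along the full sequence, with no matching assumed:*

- *(a) Part 1 holds with $\psi_{\phi^n}$ in place of $\psi_\phi$.*
- *(b) If $\sup_n\|\tilde\rho_n\|_{TV}<\infty$, then $\{f^n_{\tilde\rho_n}\circ R_n-f^\phi_\rho\}_n$ is relatively compact in $C(\mathcal K)$ for all $\phi$, all $\rho$ and all compact $\mathcal K\subset H$.*
- *(c) Part 4 holds for some $\phi\in\mathcal B$.*

### 3.1 On the choice of the continuum eigenbasis

This subsection explains why Definition 2.2 costs no generality. It is not needed for the proof of Theorem 3.1.

The proof of the last lemma of [11, Sec. 5.2] uses, for $b\in H$ and $v=R_nu$, the identity
$$\sum_{k\le K(n)}\langle b,\phi_k\rangle\langle v,\phi_k\rangle\phi_k=\sum_{k\le K(n)}\langle b,\phi^n_k\rangle\langle v,\phi^n_k\rangle\phi^n_k .\tag{3.1}$$
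These sums are cubic in the basis vectors, so (3.1) is a condition on the bases. It implies that the full sequence is matched with $\phi$. Indeed, if $e^n\to\chi$ along a subsequence and $b$ is a finite sum of eigenfunctions, then (3.1) gives $b*_\phi u=b*_\chi u$ in the limit, and such $b$ are dense.

If $\Delta$ has simple spectrum, the full sequence is matched as soon as signs are chosen with $\langle e_k^n,\phi_k\rangle\ge0$. In general, no condition weaker than matching suffices.

**Proposition 3.3.** *If $\psi_n(R_nu,Q_n\theta)\to\psi_\phi(u,\theta)$ for all $u\in H$ and $\theta\in\Theta$ along a sequence of resolutions, then that sequence is matched with $\phi$.*

Thus the summary theorem of [11] holds for a given $\phi$ if and only if the full sequence is matched with $\phi$, and in that case Theorem 3.1 proves it. Two examples show what can go wrong otherwise. In both, $\sigma(t)=\max\{t,0\}$, $\ell(z,y)=(z-y)^2$, $\zeta=2$, and $R_n$ is cell averaging.

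**Example 3.4 (Signs).** Take the constant functions $e^n_1=\phi_1^n=-1$ and $\phi_1=1$, and the single training pair $(1,1)$. Both $Q_n$ and $Q_n^*$ fix $\theta_0=(1,-1,1)$, but $\psi_n(1,\theta_0)=2$ and $\psi_\phi(1,\theta_0)=0$.

Since $|\psi_n(1,\cdot)|\le2$ on $\Theta_n$, a discrete network with output $z$ costs at least $(z-1)^2+|z|\ge3/4$. The measure $\rho=\frac14\delta_{\theta_0}$ attains this value for every $n$. However, $J^\phi(\rho)=3/2>1=J^\phi(0)$. So the conclusions of parts 1, 3 and 4 all fail for this $\phi$.

**Example 3.5 (Multiple eigenvalues).** On the round sphere $\mathbb S^2$, the space $E(\lambda_2)$ consists of the linear functions. By symmetry, there is $\kappa>0$ with $\sup_{\|a\|_\alpha\le1}|\langle a,\sigma(v)\rangle|=\kappa\|v\|$ for all $v\in E(\lambda_2)$. The bias changes a response by at most $1$. Hence for $u\in E(\lambda_2)$ the number $s_\phi=\max_\Theta|\psi_\phi(u,\cdot)|$ satisfies
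$$0\le s_\phi-\kappa\max_k|\langle u,\phi_k\rangle|\le1 .$$
For the single training pair $(u,1)$, the trained output at $u$ minimizes $(z-1)^2+2|z|/s_\phi$. It equals $1-1/s_\phi$ when $s_\phi>1$.

Suppose $e^n\to\phi$ along a subsequence. Rotating the sample by $\pi/4$ about the axis of $\phi_4$ preserves the weighted graphs and replaces $\phi$ by a rotated basis $\chi$. For $u=t\phi_2$ with $t$ large,
$$1<s_\chi\le\kappa t/\sqrt2+1<\kappa t\le s_\phi .$$
So the limiting prediction itself can depend on the sample through its limiting eigenbasis.

## 4 Spectral approximation

We use the following qualitative part of the results of [5].

**Theorem 4.1 (García Trillos, Gerlach, Hein, Slepčev).** *In the setting of Section 2.1, for each fixed $k$,*
$$\lambda_k^n\to\lambda_k\qquad\text{and}\qquad\operatorname{dist}_H\big(e_k^n,E(\lambda_k)\big)\to0.\tag{4.1}$$

The first limit is [5, Cor. 1]. The second is stated in [5, Thm. 5] for a smoothed interpolant $I_ne_k^n$. It holds for the step function because $\|I_nv-v\|\le Ch_n\langle\Delta_nv,v\rangle^{1/2}$ for $v\in H_n$, by [5, (4.7)].

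**Lemma 4.2.** *Every sequence of resolutions has a subsequence along which $e^n\to\chi$ for some $\chi\in\mathcal B$. Moreover, companion bases exist.*

*Proof.* Eigenspaces are finite-dimensional, so (4.1) and a diagonal argument give a subsequence with $e_k^n\to\chi_k\in E(\lambda_k)$ for all $k$. The $\chi_k$ are orthonormal, and each eigenspace contains as many of them as its dimension. Hence $\chi\in\mathcal B$.

It follows that $\inf_{\phi\in\mathcal B}\sum_{k\le n}2^{-k}\|e^n_k-\phi_k\|\to0$ along the full sequence. Choose $\phi^n$ attaining this infimum up to $1/n$. $\square$

## 5 Parameter projections and neural responses

**Lemma 5.1.** *The maps $Q_n:\Theta\to\Theta_n$ and $Q^*_n:\Theta_n\to\Theta$ are continuous, $Q_nQ_n^*$ is the identity on $\Theta_n$, and $Q_n^*Q_n\theta\to\theta$ for every $\theta\in\Theta$.*

*Proof.* The vectors $\phi_k^n/w_k$ form an orthonormal basis of $H^\alpha$. For $k\le K(n)$, the map $S_{n,\alpha}$ sends them to the $\|\cdot\|_{\alpha,n}$-orthonormal vectors $e_k^n/w_k^n$, and $S^*_{n,\alpha}$ sends them back. The remaining basis vectors are sent to zero.

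So both maps are finite-rank contractions, and $S_{n,\alpha}S^*_{n,\alpha}$ is the identity on $V_n$. The map $S^*_{n,\alpha}S_{n,\alpha}$ is an orthogonal projection whose range contains any given eigenspace for large $n$, so it converges strongly to the identity. The same holds with exponent $0$. $\square$

The next lemma is the core of the proof.

**Lemma 5.2.** *Suppose that, along a sequence of resolutions, $e^n\to\chi\in\mathcal B$, $\theta_n\to\theta$ in $\Theta$, and $v_n\to u$ in $H$ with $v_n\in H_n$. Then*
$$\psi_n(v_n,Q_n\theta_n)\to\psi_\chi(u,\theta).$$
*Moreover, $(\chi,u,\theta)\mapsto\psi_\chi(u,\theta)$ is continuous on $\mathcal B\times H\times\Theta$.*

*Proof.* Write $\theta=(a,b,c)$ and $Q_n\theta_n=(a_n,b_n,c_n)$. Since $\sigma$ is Lipschitz, it suffices to show that
$$a_n\to a,\qquad c_n\to c,\qquad b_n*_nv_n\to b*_\chi u\qquad\text{in }H.\tag{5.1}$$
Expand the left-hand sides in $e^n$ and the right-hand sides in $\chi$.

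*Single terms.* Fix $k$, and take $n$ so large that $K(n)\ge k$. Then $\langle a_n,e_k^n\rangle$ is $w_k/w_k^n$ times the inner product of $\phi_k^n$ with the first component of $\theta_n$. That component converges weakly to $a$, while $\phi_k^n\to\chi_k$ strongly by (2.2) and $w_k^n\to w_k$ by (4.1). Hence $\langle a_n,e_k^n\rangle\to\langle a,\chi_k\rangle$.

The same holds for $b_n$ and $c_n$, and clearly $\langle v_n,e^n_k\rangle\to\langle u,\chi_k\rangle$. As $e_k^n\to\chi_k$, all three expansions converge term by term in $H$.

*Tails.* Fix $N$. The weights are nondecreasing in $k$, and $\|a_n\|_{\alpha,n}\le1$ and $\|b_n\|\le1$. Therefore
$$\sum_{k>N}\langle a_n,e_k^n\rangle^2\le(w_N^n)^{-2}\ \longrightarrow\ w_N^{-2},$$
$$\sum_{k>N}\langle b_n,e_k^n\rangle^2\langle v_n,e_k^n\rangle^2\le\|v_n\|^2-\sum_{k\le N}\langle v_n,e_k^n\rangle^2\ \longrightarrow\ \sum_{k>N}\langle u,\chi_k\rangle^2 .$$
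The two limits also bound the squared tails of $a$ and of $b*_\chi u$, respectively. Since the first $N$ terms converge,
$$\limsup_n\|a_n-a\|\le\frac2{w_N},\qquad\limsup_n\|b_n*_nv_n-b*_\chi u\|\le2\Big(\sum_{k>N}\langle u,\chi_k\rangle^2\Big)^{1/2},$$
and $c_n$ is treated like $a_n$. Letting $N\to\infty$ proves (5.1).

For the continuity statement, let $(\chi^n,u_n,\theta_n)\to(\chi,u,\theta)$. The same argument applies with $\chi^n$, $w_k$, $u_n$, $\theta_n$ in place of $e^n$, $w_k^n$, $v_n$, $Q_n\theta_n$. $\square$

## 6 $\Gamma$-convergence and convergence of trained networks

*Proof of Theorem 3.1.* Matched subsequences exist by Lemma 4.2. We now work along a sequence matched with $\phi$.

**Neural responses.** If part 1 fails, there are $\delta>0$ and, along a subsequence, points $(u_n,\theta_n)\in\mathcal K\times\Theta$ with
$$|\psi_n(R_nu_n,Q_n\theta_n)-\psi_\phi(u_n,\theta_n)|\ge\delta.\tag{6.1}$$
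By compactness and Lemma 4.2, we may assume $u_n\to u$, $\theta_n\to\theta$ and $e^n\to\chi$. By (2.1) and Lemma 5.2, the two terms in (6.1) tend to $\psi_\chi(u,\theta)$ and $\psi_\phi(u,\theta)$. These are equal because $*_\chi=*_\phi$, a contradiction.

**Networks.** The measures $\rho_n=(Q_n^*)_\#\tilde\rho_n$ converge weak-$*$, so they are bounded. By Lemma 5.1, $\tilde\rho_n=(Q_n)_\#\rho_n$. Thus
$$f^n_{\tilde\rho_n}(R_nu)-f_\rho^\phi(u)=\int_\Theta\big[\psi_n(R_nu,Q_n\theta)-\psi_\phi(u,\theta)\big]\,d\rho_n(\theta)+f^\phi_{\rho_n-\rho}(u).$$
The integral tends to zero uniformly on $\mathcal K$ by part 1. The functions $f^\phi_{\rho_n-\rho}$ tend to zero pointwise, because $\psi_\phi(u,\cdot)\in C(\Theta)$. They have a common Lipschitz constant, so they too converge uniformly on $\mathcal K$.

**Liminf inequality.** Let $\nu_n\overset{*}{\rightharpoonup}\nu$. Only indices with $J_n(\nu_n)<\infty$ matter, so we may assume $\nu_n=(Q_n^*)_\#\tilde\nu_n$ with $\tilde\nu_n=(Q_n)_\#\nu_n$. By part 2 and continuity of $\ell$, the loss term of $J_n(\nu_n)$ converges to that of $J^\phi(\nu)$. Total variation is weak-$*$ lower semicontinuous and does not increase under pushforward, so
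$$\|\nu\|_{TV}\le\liminf_n\|\nu_n\|_{TV}\le\liminf_n\|\tilde\nu_n\|_{TV}.$$
Hence $J^\phi(\nu)\le\liminf_nJ_n(\nu_n)$.

**Recovery sequence.** Given $\nu$, put $\tilde\nu_n=(Q_n)_\#\nu$ and $\nu_n=(Q_n^*)_\#\tilde\nu_n$. Lemma 5.1 gives $J_n(\nu_n)=\tilde J_n(\tilde\nu_n)$ and, by dominated convergence, $\nu_n\overset{*}{\rightharpoonup}\nu$. The loss terms converge by part 2, and $\|\tilde\nu_n\|_{TV}\le\|\nu\|_{TV}$. Hence $\limsup_nJ_n(\nu_n)\le J^\phi(\nu)$, which completes part 3.

**Trained networks.** If $\zeta>0$, boundedness follows from $\zeta\|\tilde\rho_n\|_{TV}\le\tilde J_n(0)=J^\phi(0)$. Since $C(\Theta)$ is separable, the bounded sequence $(Q_n^*)_\#\tilde\rho_n$ has a subsequence converging weak-$*$ to some $\rho$. Along it, for every $\nu\in\mathfrak M(\Theta)$, the last two steps and minimality give
$$J^\phi(\rho)\le\liminf_n\tilde J_n(\tilde\rho_n)\le\limsup_n\tilde J_n\big((Q_n)_\#\nu\big)\le J^\phi(\nu).$$
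So $\rho$ is a minimizer, and the networks converge by part 2. $\square$

### 6.1 Arbitrary eigenbases and necessity of matching

*Proof of Corollary 3.2.* For (a), replace $\psi_\phi$ by $\psi_{\phi^n}$ in (6.1). Since $e^n\to\chi$ implies $\phi^n\to\chi$, Lemma 5.2 shows that both terms tend to $\psi_\chi(u,\theta)$.

For (b), every subsequence has a further subsequence that is matched with some basis and along which $(Q_n^*)_\#\tilde\rho_n$ converges weak-$*$. By part 2, $f^n_{\tilde\rho_n}\circ R_n$ converges in $C(\mathcal K)$ along it.

For (c), apply part 4 along a matched subsequence. $\square$

*Proof of Proposition 3.3.* Let $e^n\to\chi$ along a subsequence. By Lemma 5.2 and the hypothesis, $\psi_\chi=\psi_\phi$ on $H\times\Theta$. Take $u\in H$ and a finite sum of eigenfunctions $b$ with $\|b\|\le1$. Then $p=b*_\phi u$ and $q=b*_\chi u$ are continuous functions. Use the inputs $tu$ and constant biases $c$. Since the admissible weights $a$ span a dense subspace of $H$,
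$$\sigma(tp(x)+c)=\sigma(tq(x)+c)\qquad\text{for all }x\in\mathcal M,\ t\in\mathbb R,\ |c|\le1 .$$
Suppose $p(x)\ne q(x)$ for some $x$. By symmetry we may assume $p(x)\neq0$. With $r=q(x)/p(x)\ne1$, we get
$$\sigma(s)=\sigma\big(rs+(1-r)c\big)\qquad\text{for all }s\in\mathbb R,\ |c|\le1 .$$
If $r=0$, taking $c=0$ shows that $\sigma$ is constant. If $r\ne0$, then $\sigma$ is constant near every point $rs$, and hence on $\mathbb R$. Both cases are excluded, so $p=q$. By linearity and density, $*_\chi=*_\phi$. $\square$

## 7 Outlook

The graph weights entered the proof only through (4.1), so the argument applies to any other graph Laplacians on $H_n$ with that property. It gives no rate of convergence, and it leaves open whether a frequency cutoff improves the error at finite resolution.

Example 3.5 shows that, on manifolds with multiple eigenvalues, trained networks can retain information about the graph eigenbases. Filters of the form $g(\Delta_n)$, as in [9], do not depend on those bases. It would be natural to seek a training limit for them that is independent of the sample.
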